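\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\re}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cond}{\rightsquigarrow}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Rem}{Rem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\title{Sharp normal approximation for differentially private scale tests via extremal majorants}
\author{Claude}
\date{Autonomous unpublished manuscript}

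\begin{document}
\maketitle

\begin{abstract}
We give a sharp finite-sample form of the null limit theorem for the rank-transformed percentile-modified Siegel--Tukey (RPST) tests of Levine and Ramsay. Our expansion holds for every rank transformation, every truncation, all group sizes and every privacy budget. Its leading error term has an explicit constant, which is best possible for each budget $\eps$ and is at most $\eps^2/(72\sqrt3)$. For bounded budgets, we find a necessary and sufficient condition for asymptotic normality. It shows that the polynomial growth condition of the original theorem is neither necessary nor sufficient. We also find the exact order of the error in the size of the test, in the balanced design, for each transformation that Levine and Ramsay considered. The main tool is an extremal band-limited majorant of the Laplace distribution function. It applies to the private signed rank test as well.

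\noindent{\it Key words and phrases:} Differential privacy, rank testing, scale testing, Berry--Esseen bound, Beurling--Selberg majorant.
\end{abstract}

\section{Introduction}

A hypothesis test can be made differentially private \cite{DMNS} by adding noise to its statistic. The noise changes the null distribution, so the test is only as reliable as the approximation behind its $p$-value. Couch et al.\ \cite{Couch} built private rank tests for location, and Levine and Ramsay \cite{LR} built private rank tests for scale, the RPST tests. The main result of \cite{LR}, their Theorem 3.3, states that the studentized RPST statistic is asymptotically standard normal under the null hypothesis. It assumes groups of comparable size, a fixed privacy budget and a rank transformation of at most polynomial growth, and it gives no rate. We determine when this limit holds and how large the error can be. Private tests can also be calibrated by permutation \cite{KS} or by simulation \cite{AW}, but those methods do not assess the normal approximation.

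Without noise, the statistic is a sum drawn without replacement. Its central limit theorem is due to Erd\H{o}s and R\'enyi \cite{ER} and H\'ajek \cite{Hajek}, and H\"oglund \cite{Hoglund} proved a Berry--Esseen bound. If $\eta$ is the ratio of the sensitivity to the standard deviation, H\"oglund's bound contributes an error $C\eta$ whatever the budget. Edgeworth expansions \cite{BvZ,Robinson,MM,Schneller} are more accurate, but their remainders are small only under conditions that keep the scores away from a lattice. The arctangent scores recommended in \cite{LR} lie very close to a lattice. Best constants in the presence of lattice effects go back to Esseen \cite{Esseen} for independent sums, and were found by Mattner and Schulz \cite{MS} for symmetric hypergeometric laws.

Laplace noise of the size needed for privacy weakens the lattice effect without removing it. To measure what is left, we bound the Laplace distribution function by a function of exponential type, with the least possible error in $L^1$. Extremal functions of this kind originate with Beurling and Selberg, see \cite{Vaaler}, and Prawitz \cite{Prawitz} used such bounds for distribution functions. Our construction follows the Laplace transform method of Graham and Vaaler \cite{GV}, Holt and Vaaler \cite{HV} and Littmann \cite{Littmann}, who used shifted interpolation nodes for truncated powers.

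We make four contributions. (i) We expand the null distribution function of the RPST statistic, uniformly in all parameters, with the best possible constant in the leading error term, see Theorems~\ref{thm:main} and~\ref{thm:sharp}. (ii) We prove a lower bound for every transformation, and a necessary and sufficient condition for asymptotic normality, see Theorems~\ref{thm:lower} and~\ref{thm:iff}. This extends Theorem 3.3 of \cite{LR} and also corrects it, see Remark~\ref{rem:counter}. (iii) We find the exact order of the size error for the transformations used in \cite{LR}, see Section~\ref{sec:examples}. (iv) We carry the expansion and the criterion over to the private signed rank test, see Section~\ref{sec:sr}.

\section{Preliminaries}

Throughout, $N$ is a standard normal variable with distribution function $\Phi$ and density $\phi$, and $Z,Z'$ have the Laplace density $e^{-|x|}/2$. These variables are independent of each other and of the data. The symbol $\cond$ denotes convergence in distribution. The positive constants $c$ and $C$ may change from line to line, and are absolute unless we say otherwise.

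\subsection{Problem of study}
We observe group 1, $X_1,\dots,X_{n_1}\sim F$, and group 2, $Y_1,\dots,Y_{n_2}\sim G$, and test $H_0\colon F=G$ against a difference in scale. Put $n=n_1+n_2$ and $\lambda=n_1/n$. All of our results concern the null hypothesis.

\begin{condition}\label{cond:null}
We have $n_1,n_2\ge1$, and the $n$ observations are independent with a common continuous distribution function.
\end{condition}

\subsection{Siegel--Tukey ranks and percentile modification}
Building on \cite{ST} and \cite{Gastwirth}, the RPST test ranks the combined sample from the outside in. The ranks $n-Q,n-Q-1,\dots,1$ are handed out by alternating between the two tails, and the $Q$ central observations get rank $0$. A transformation $\psi$ is then applied to the ranks. Write $m=n-Q$. The resulting scores, and their mean, are
\[
a_j=\psi(\max\{j-Q,0\}),\quad 1\le j\le n,\qquad \bar a=\frac1n\sum_{j=1}^n a_j .
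\]

\begin{condition}\label{cond:psi}
We have $0\le Q\le n-1$, the function $\psi\colon[0,\infty)\to[0,\infty)$ is nondecreasing with $\psi(0)=0$, and the scores are not all equal.
\end{condition}

Condition~\ref{cond:psi} places no restriction on the growth or smoothness of $\psi$, and $\psi$ may depend on $n$. Let $U_1$ be the sum of the scores in group 1, minus $n_1\bar a$. Under Condition~\ref{cond:null}, $U_1$ is the sum of $n_1$ draws without replacement from the numbers $a_j-\bar a$. It has mean zero and variance
\[
\sigma^2=\frac{n_1n_2}{n(n-1)}\sum_{j=1}^n(a_j-\bar a)^2 .
\]

\subsection{Differential privacy and unknown group sizes}
A randomized output is $(\eps,\delta)$-differentially private if changing one record turns the probability $P$ of any event into at most $e^\eps P+\delta$. If one record can move a statistic by at most $\Delta$, adding $\Delta Z/\eps$ to it gives $(\eps,0)$-differential privacy \cite{DMNS}.

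The variance $\sigma^2$ depends on the group sizes, which are also confidential. Adapting an idea of \cite{Couch}, the RPST test estimates $d_1=|n_1-n/2|$ as follows. Given $\eps_d>0$ and $\delta\in(0,1)$, compute $\lceil d_1+(Z'+\ln(2\delta))/\eps_d\rceil$, and subtract $1/2$ if $n$ is odd. Let $d_1^*$ be the nearest point to the result in $[0,n/2-1]$ if $n$ is even, and in $[1/2,n/2-1]$ if $n$ is odd. The upper limit $n/2-1$ is our addition, and only keeps the variance estimate positive. That estimate is
\[
\widetilde\sigma^2=R^2\sigma^2,\qquad R=\left(\frac{n^2/4-(d_1^*)^2}{n_1n_2}\right)^{1/2}.
\]
Note that $R$ is independent of $(U_1,Z)$.

\section{Private Siegel--Tukey tests}

\subsection{Definition}
\begin{definition}[\cite{LR}]
Let $\eps_U>0$ and $\Delta=\max\{\psi(m),\,\psi(m)+\psi(m-1)-\bar a\}$. The RPST statistic and its studentized version are
\[
\widetilde U_1=U_1+\Delta Z/\eps_U,\qquad T=\widetilde U_1/\widetilde\sigma .
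\]
The test of nominal level $\alpha$ rejects when $|T|>\Phi^{-1}(1-\alpha/2)$.
\end{definition}

Privacy of the test is the subject of Theorem 3.2 of \cite{LR}, and plays no part in our proofs. Observe that $\psi(m)\le\Delta\le2\psi(m)$. Four quantities govern the law of $T$:
\[
\eta=\frac\Delta\sigma,\qquad \Pi=\frac{\eta}{\eps_U},\qquad
\gamma=\frac{\lambda(1-\lambda)(1-2\lambda)}{\sigma^3}\sum_{j=1}^n(a_j-\bar a)^3,\qquad
\rho=\E\min\{1,|R^2-1|\}.
\]
They measure, in turn, the influence of one record, the size of the noise, the skewness, and the cost of estimating the group sizes. We have $|\gamma|\le\eta$, since $|a_j-\bar a|\le\Delta$. Lemma~\ref{lem:rho} gives
\begin{equation}\label{eq:rho}
\rho\le\frac{C\ell}{\min\{n_1,n_2\}}\le C\ell\eta^2,\qquad\text{where }\ \ell=1+\frac{1+|\ln(2\delta)|}{\eps_d}.
\end{equation}
Lastly, define
\begin{equation}\label{eq:kappa}
\kappa(\eps)=\max_{0\le y\le1/2}\left\{y-\frac{\sinh(\eps y)}{2\sinh(\eps/2)}\right\}\le\min\left\{\frac12,\frac{\eps^2}{72\sqrt3}\right\}.
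\end{equation}
For the last bound, note that the function being maximized vanishes at both endpoints and has second derivative at least $-\eps^2y$. It is therefore at most $\eps^2y(1/4-y^2)/6$.

\subsection{Theory}
The proofs for this section and the next are in Appendix~\ref{app:proofs}. We start with the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under Conditions~\ref{cond:null} and~\ref{cond:psi}, for all $\eps_U,\eps_d>0$, $\delta\in(0,1)$ and $x\in\re$,
\begin{equation}\label{eq:main}
\left|\Prob(T\le x)-\Phi(x)-\Big\{\frac\gamma6(1-x^2)-\Pi^2x\Big\}\phi(x)\right|
\le\kappa(\eps_U)\,\phi(x)\,\eta+C(\eta^2+\Pi^4+\rho).
\end{equation}
\end{theorem}

For fixed $\eps_U,\eps_d,\delta$, the last term is $O(\eta^2)$, and typically $\eta$ is of order $n^{-1/2}$. The term containing $\kappa$ is the lattice effect that survives the noise. As $\eps\to\infty$, $\kappa(\eps)$ tends to the classical value $1/2$, whereas $\kappa(1)\approx0.0078$. The next result spells out the consequences for testing.

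\begin{corollary}\label{cor:size}
In the setting of Theorem~\ref{thm:main}, let $\alpha\in(0,1)$ and $z=\Phi^{-1}(1-\alpha/2)$. Then
\begin{align}
\sup_x|\Prob(T\le x)-\Phi(x)|&\le\frac{1/6+\kappa(\eps_U)}{\sqrt{2\pi}}\,\eta+\frac{\Pi^2}{\sqrt{2\pi e}}+C(\eta^2+\Pi^4+\rho),\label{eq:kolm}\\
\big|\Prob(|T|>z)-\alpha-2z\phi(z)\Pi^2\big|&\le2\kappa(\eps_U)\phi(z)\eta+C(\eta^2+\Pi^4+\rho).\label{eq:size}
\end{align}
If instead $|\widetilde U_1|$ is compared with the upper $\alpha$ quantile of $|\widetilde\sigma N+\Delta Z/\eps_U|$ given $\widetilde\sigma$, then the size differs from $\alpha$ by at most $\sqrt{2/\pi}\,\kappa(\eps_U)\eta+C(\eta^2+\rho)$.
\end{corollary}

Thus, including the noise in the reference distribution, as Couch et al.\ \cite{Couch} do for their tests, removes every term that grows as $\eps_U\to0$. We next show that the coefficients of $\eta$ in \eqref{eq:main} and \eqref{eq:kolm} cannot be lowered, for any budget. By a design we mean a choice of $(n_1,n_2,Q,\psi)$ satisfying Condition~\ref{cond:psi}, with data satisfying Condition~\ref{cond:null}.

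\begin{theorem}\label{thm:sharp}
Fix $\eps_U,\eps_d>0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item For every $x\in\re$, there are designs with $n_1=n_2$ (so that $\gamma=0$) and $\eta\to0$, and points $x_n\to x$, such that $\{\Prob(T\le x_n)-\Phi(x_n)\}/\eta\to\kappa(\eps_U)\phi(x)$.
\item There are designs with $\eta\to0$ such that $\sup_x|\Prob(T\le x)-\Phi(x)|/\eta\to\{1/6+\kappa(\eps_U)\}/\sqrt{2\pi}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:sharp} concerns the worst transformation. An error of order $\Pi^2$, on the other hand, is present for every transformation.

\begin{theorem}\label{thm:lower}
For each $\eps_0>0$ there is $c=c(\eps_0)>0$ such that, for every design and every $\eps_U\le\eps_0$,
\[
\sup_{x\ge0}\big\{\Prob(|T|>x)-\Prob(|N|>x)\big\}\ge c\min\{1,\Pi^2\}-C\rho .
\]
If $n_1=n_2$, the term $C\rho$ can be omitted.
\end{theorem}

We can now say exactly when the normal limit holds.

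\begin{theorem}\label{thm:iff}
Take any sequence of designs and of parameters $(\eps_U,\eps_d,\delta)$ in which $\eps_U$ is bounded. The following are equivalent:
\begin{enumerate}
\item $T\cond N$;
\item the size of the test tends to $\alpha$, for every $\alpha\in(0,1)$;
\item $\Pi\to0$ and $\rho\to0$.
\end{enumerate}
If $\eps_U,\eps_d,\delta$ are fixed, these are also equivalent to $\sigma/\psi(n-Q)\to\infty$.
\end{theorem}

\begin{remark}[Comparison with Theorem 3.3 of \cite{LR}]\label{rem:counter}
The hypotheses of that theorem are not sufficient. Take $\psi=\tan^{-1}$, $Q=0$, $n_1=n_2$ and a fixed budget, which satisfy all of them. Since $0\le\pi/2-\psi(j)\le1/j$, we have $\sigma^2\le\frac12\sum_jj^{-2}$, while $\psi(n)\ge\pi/4$. By Theorem~\ref{thm:iff}, $T$ does not converge to $N$. The step that fails is Lemma A.6 of \cite{LR}, which asserts that $\eta=O(n^{-1/2})$.

The hypotheses are not necessary either. The Cauchy--Schwarz inequality gives
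\begin{equation}\label{eq:CS}
\frac Qn\sum_{j=1}^m\psi(j)^2\le\sum_{j=1}^n(a_j-\bar a)^2\le\sum_{j=1}^m\psi(j)^2 .
\end{equation}
So if $Q/n\to q\in(0,1)$ and $\eps_d,\delta$ are fixed, the criterion is $\eps_U^2\lambda(1-\lambda)\sum_{j\le m}\psi(j)^2/\psi(m)^2\to\infty$. With $n_1=n_2$ and $\eps_U$ fixed, this holds for $\psi(r)=e^{\sqrt r}-1$. For powers, $\ln(1+r)$ and $\tan^{-1}(r)$, it reduces to $\eps_U^2\min\{n_1,n_2\}\to\infty$, however unequal the groups are.
\end{remark}

\section{Particular transformations}\label{sec:examples}

We now study the largest error in the size over all nominal levels,
\[
\cE=\sup_{x\ge0}\big|\Prob(|T|>x)-\Prob(|N|>x)\big| .
\]
For concave or convex $\psi$, the lattice effect disappears once the positive scores are sufficiently spread out. Put
\[
\sigma_+^2=\lambda(1-\lambda)\sum_{j=1}^m\Big(\psi(j)-\frac1m\sum_{l=1}^m\psi(l)\Big)^2 .
\]

\begin{proposition}\label{prop:smooth}
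Suppose that $\eps_U\le\eps_0$, that $\psi$ is continuous, strictly increasing and either concave or convex, and that $\sigma_+^2\ge\sigma\Delta$. Then \eqref{eq:main} holds with $\kappa(\eps_U)$ replaced by $0$, and with $C$ depending only on $\eps_0$.
\end{proposition}

The next theorem covers all five transformations in the simulations of \cite{LR}.

\begin{theorem}\label{thm:table}
Let $n_1=n_2$ and $Q=\lfloor qn\rfloor$. Fix $q\in[0,1)$, $\eps_0,\eps_d>0$ and $\delta\in(0,1/2)$. For all large $n$ and all $\eps_U\le\eps_0$, the ratio of $\cE$ to the entry of Table~\ref{tab:orders} lies between two positive constants that depend on neither $n$ nor $\eps_U$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Exact order of the size error $\cE$ in the balanced design.}\label{tab:orders}
\medskip
\begin{tabular}{lll}
\toprule
$\psi(r)$ & $q=0$ & $0<q<1$\\
\midrule
$r^k$, $k>0$ & $\min\{1,(n\eps_U^2)^{-1}\}$ & $\min\{1,(n\eps_U^2)^{-1}\}$\\[2pt]
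$\ln(1+r)$ & $\min\{1,(\ln n)^2(n\eps_U^2)^{-1}\}$ & $\min\{1,(n\eps_U^2)^{-1}\}$\\[2pt]
$\tan^{-1}(r)$ & $1$ & $\min\{1,(n\eps_U^2)^{-1}+\eps_U^2n^{-1/2}\}$\\
\bottomrule
\end{tabular}
\end{table}

For the arctangent with $q>0$, the error is not monotone in the budget. It is of order $n^{-1/2}$ for fixed $\eps_U$, and reaches its smallest order, $n^{-3/4}$, when $\eps_U$ is of order $n^{-1/8}$.

\section{Extensions to the Wilcoxon signed rank test}\label{sec:sr}

Suppose now that we observe $n$ independent pairs whose differences have a common continuous distribution, symmetric about zero. Let $s_j$ be the sign of the $j$th difference and $r_j$ the rank of its absolute value. For nondecreasing $\psi$ with $\psi(0)=0<\psi(m)$, the private statistic of \cite[Section 5]{LR} is
\[
\widetilde W_1=\sum_{j=1}^ns_j\psi(\max\{r_j-Q,0\})+2\psi(m)Z/\eps_U .
\]
Put $\sigma_W^2=\sum_{j\le m}\psi(j)^2$, $\eta_W=2\psi(m)/\sigma_W$ and $\Pi_W=\eta_W/\eps_U$. The following result, proved in Appendix~\ref{app:sr}, is the sharp form of Theorem 5.2 of \cite{LR} under this symmetry hypothesis.

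\begin{theorem}\label{thm:sr}
For all $\eps_U>0$ and $x\in\re$,
\[
\big|\Prob(\widetilde W_1\le\sigma_Wx)-\Phi(x)+\Pi_W^2x\phi(x)\big|\le\kappa(\eps_U)\phi(x)\eta_W+C(\eta_W^2+\Pi_W^4),
\]
and $\kappa(\eps_U)$ cannot be lowered for any $\eps_U$. Along any sequence with $\eps_U$ bounded, $\widetilde W_1/\sigma_W\cond N$ if and only if $\Pi_W\to0$.
\end{theorem}

\section{Conclusion}

For bounded budgets, the RPST statistic is asymptotically standard normal exactly when the noise and the error in the estimated variance are both negligible. For each fixed budget, we have also found the largest possible first-order error of this approximation. We have not computed the absolute constant in the remainder, and we have not treated alternative hypotheses. It would be useful to know the analogue of $\kappa$ for other noise distributions.

\appendix

\section{Proofs}\label{app:proofs}

We write $\widehat f(t)=\int e^{\ii tx}f(x)\,dx$, and $\Phi_\Pi$ for the distribution function of $N+\Pi Z$. We also put $W=\widetilde U_1/\sigma$, so that $T=W/R$ with $W$ and $R$ independent.

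\subsection{An extremal majorant}

Let $\Lambda(x)=\Prob(Z/\eps\le x)$. Thus $\Lambda(x)=e^{\eps x}/2$ for $x\le0$, and $\Lambda(x)=1-e^{-\eps x}/2$ for $x\ge0$. Our majorant is $\Lambda+B$, with $B$ as follows.

\begin{lemma}\label{lem:major}
For each $\eps>0$ there are $\xi=\xi(\eps)\in(0,1/2)$ and a continuous integrable function $B=B_\eps\ge0$, vanishing on $\xi+\ints$, such that
\begin{enumerate}
\item $|\widehat B(t)-\widehat B(t')|\le C|t-t'|$, with $C$ independent of $\eps$;
\item $J_\eps(t):=(1+t^2/\eps^2)^{-1}-\ii t\widehat B(t)$ vanishes for $|t|\ge2\pi$;
\item $\widehat B(0)=\kappa(\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maximum in \eqref{eq:kappa} is attained at the point $y\in(0,1/2)$ where $\eps\cosh(\eps y)=2\sinh(\eps/2)$. Put $\xi=1/2-y$ and
\[
h(t)=\frac{t/2}{\sinh(t/2)},\qquad \beta(t)=e^{yt}h(t),\qquad k(t)=\frac{\beta(t+\eps)+\beta(t-\eps)}2-\beta(t).
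\]
The choice of $y$ gives $k(0)=0$. Differentiating $e^{-yt}k(t)$ then gives $k'(0)=h'(\eps)\sinh(\eps y)<0$. By Lemma~\ref{lem:tp},
\begin{equation}\label{eq:laplace}
\int_\re e^{zt}k(t)\,dt=\frac{\pi^2(\cosh(\eps z)-1)}{\cos^2(\pi(z+y))},\qquad |\operatorname{Re}z+y|<\tfrac12 .
\end{equation}
In particular, $\int k=0$. Define
\[
D_+(z)=\int_{-\infty}^0e^{zt}k(t)\,dt,\qquad D_-(z)=-\int_0^\infty e^{zt}k(t)\,dt .
\]
These are analytic for $\operatorname{Re}z>-1/2-y$ and $\operatorname{Re}z<1/2-y$ respectively, and they agree at $0$. Let $D=D_+$ on $[0,\infty)$ and $D=D_-$ on $(-\infty,0]$, and set
\[
B(x)=\pi^{-2}\sin^2(\pi(x-\xi))\,D(x).
\]
Clearly $B$ is continuous and vanishes on $\xi+\ints$.

\emph{Positivity.} The function $e^{-yt}k(t)$ is a nontrivial combination of three translates of $h$, so $k$ has at most two zeros by Lemma~\ref{lem:tp}. As $t\to\pm\infty$, we have $k(t)/\beta(t)\to\cosh(\eps(y\mp1/2))-1>0$. Since $k(0)=0$ and $k'(0)<0$, there is $t_1>0$ such that $k$ is positive on $(-\infty,0)$, negative on $(0,t_1)$ and positive on $(t_1,\infty)$. Hence $D(x)>0$ for $x\ge0$. For $x\le0$ and $t>0$ we have $e^{xt}k(t)\le e^{xt_1}k(t)$, so
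\[
D(x)\ge-e^{xt_1}\int_0^\infty k=e^{xt_1}\int_{-\infty}^0k>0 .
\]

\emph{Assertion 1.} Write $\beta(t)=e^{-\xi t}\beta_0(t)$ with $\beta_0(t)=t/(1-e^{-t})$. For $t\ge0$, $\beta_0(t)\le1+t$ and $\beta_0',\beta_0''$ are bounded. For $t\le0$, all three functions are $O((1+|t|)e^t)$. So $\beta'$ and $\beta''$ are bounded uniformly in $\xi\in(0,1/2)$, and the same is true of $k'$ and $k''$. Thus $|k(t)|\le C|t|$ and $|k(t)-k'(0)t|\le Ct^2$. For $x$ of either sign, this gives
\[
D(x)\le Cx^{-2},\qquad D(x)=-k'(0)x^{-2}+O(|x|^{-3}).
\]
Also $D(x)\le\int|k|\le2\int\beta=2\pi^2/\sin^2(\pi\xi)\le C\xi^{-2}$. Hence $B(x)\le2(x^2+\xi^2)D(x)\le C$. Altogether, uniformly in $\eps$,
\[
B(x)=-\frac{k'(0)}{\pi^2}\,\frac{\sin^2(\pi(x-\xi))}{1+x^2}+O\big((1+|x|)^{-3}\big).
\]
The transform of the first term is a combination of three translates of $e^{-|t|}$ with bounded coefficients. The second term has a bounded first absolute moment. Both transforms are therefore $C$-Lipschitz.

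\emph{Assertion 2.} Since $\sin^2(\pi(z-\xi))=\cos^2(\pi(z+y))$, equation \eqref{eq:laplace} says that
\[
1-\tfrac12e^{-\eps z}+\pi^{-2}\sin^2(\pi(z-\xi))D_+(z)
\quad\text{and}\quad
\tfrac12e^{\eps z}+\pi^{-2}\sin^2(\pi(z-\xi))D_-(z)
\]
agree on the strip where both are defined. Together they define an entire function $M$, equal to $\Lambda+B$ on $\re$. Using the first expression for $\operatorname{Re}z\ge0$ and the second for $\operatorname{Re}z\le0$, we get $|M(z)|\le C_\eps e^{2\pi|\operatorname{Im}z|}$. By Theorem~\ref{thm:pw}, the distributional Fourier transform of $M$, and so that of $M'$, is supported in $[-2\pi,2\pi]$. The latter transform is the continuous function $J_\eps$.

\emph{Assertion 3.} The periodization of $B$ is continuous, and assertion 2 gives its nonconstant Fourier coefficients, which are absolutely summable. So, for $0\le x\le1$,
\[
\sum_{j\in\ints}B(x+j)=\widehat B(0)-\sum_{j\ge1}\frac{\sin(2\pi jx)}{\pi j(1+4\pi^2j^2/\eps^2)}
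=\widehat B(0)-\left\{\frac12-x-\frac{\sinh(\eps(1/2-x))}{2\sinh(\eps/2)}\right\}.
\]
The last step holds because $1/2-x$ and the ratio of hyperbolic sines have sine coefficients $1/(\pi j)$ and $4\pi j/(\eps^2+4\pi^2j^2)$. At $x=\xi$ the left side is zero, and the expression in braces is $\kappa(\eps)$.
\end{proof}

The majorant yields a smoothing inequality that loses nothing at first order. Put
\[
g(t)=e^{-\sigma^2t^2/2}\big(1-\ii\gamma\sigma^3t^3/6\big).
\]

\begin{lemma}\label{lem:smooth}
Let $\sigma\ge1$ and $|\gamma|\le1/\sigma$. Let $U$ be a bounded random variable, independent of $Z$, whose characteristic function $\chi$ satisfies
\begin{align}
|\chi(t)-g(t)|&\le C\sigma^{-1}|t|e^{-c\sigma^2t^2},&&|t|\le1,\label{eq:low}\\
|\chi(t)|&\le Ce^{-c\sigma^2\sin^2(t/2)},&&|t|\le2\pi,\label{eq:mid}
\end{align}
with absolute constants. For $\eps>0$ and $\Pi=1/(\eps\sigma)$, put
\[
\Rem(x)=\Prob(U+Z/\eps\le\sigma x)-\Phi_\Pi(x)+\frac\gamma6\Phi_\Pi'''(x).
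\]
Then $|\Rem(x)|\le\kappa(\eps)\phi(x)/\sigma+C\sigma^{-2}$. If $\sigma x-U\in\xi(\eps)+\ints$ almost surely, then $\Rem(x)=\kappa(\eps)\phi(x)/\sigma+O(\sigma^{-2})$.
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $U$, and let $\nu$ be the signed measure with Fourier transform $g$. Then $\int\Lambda(\sigma x-u)\,\nu(du)=\Phi_\Pi(x)-\gamma\Phi_\Pi'''(x)/6$. With $M=\Lambda+B$, we have the identity
\begin{equation}\label{eq:split}
\Rem(x)=\int M(\sigma x-u)\,(\mu-\nu)(du)+\int B(\sigma x-u)\,\nu(du)-\E B(\sigma x-U).
\end{equation}
The measure $\mu-\nu$ has total mass zero and a finite first moment. So $M*(\mu-\nu)$ is continuous and integrable, with transform $J_\eps(t)(\chi(t)-g(t))/(-\ii t)$. By Lemma~\ref{lem:major}, $|J_\eps|\le1+\pi$. The derivative of $(1+t^2/\eps^2)^{-1}$ is at most $1/(2|t|)$ in modulus, so the same lemma gives $|J_\eps(t)|\le C(2\pi-|t|)$ for $1\le|t|\le2\pi$. By Fourier inversion, \eqref{eq:low} and \eqref{eq:mid}, the first term of \eqref{eq:split} is in modulus at most
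\[
\frac C\sigma\int_0^1e^{-c\sigma^2t^2}dt+C\int_1^{2\pi}(2\pi-t)\big(e^{-c\sigma^2(2\pi-t)^2}+|g(t)|\big)\,dt\le\frac C{\sigma^2}.
\]
Since $|\widehat B(t)-\kappa(\eps)|\le C|t|$ and $|\gamma|\le1/\sigma$, the second term is
\[
\frac1{2\pi}\int e^{-\ii t\sigma x}\widehat B(t)g(t)\,dt=\frac{\kappa(\eps)\phi(x)}\sigma+O(\sigma^{-2}).
\]
Finally, $\E B(\sigma x-U)\ge0$, with equality if $\sigma x-U\in\xi+\ints$ almost surely. This proves the upper bound and the last claim. Replacing $(U,\gamma,x)$ by $(-U,-\gamma,-x)$ preserves the hypotheses and changes the sign of $\Rem(x)$, which gives the lower bound.
\end{proof}

\subsection{The characteristic function of the rank sum}

The next lemma uses the integral formula of Erd\H{o}s and R\'enyi \cite{ER}. Estimates of this type are standard, see \cite{BvZ,Robinson,MM}. We prove the uniform version that we need.

\begin{lemma}\label{lem:cf}
There is an absolute constant $\sigma_0\ge1$ with the following property. If all scores lie in $[0,1]$ and $\sigma\ge\sigma_0$, then $\chi(t)=\E e^{\ii tU_1}$ satisfies \eqref{eq:low} and \eqref{eq:mid}. Moreover, for all real $t$,
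\begin{align}
|\operatorname{Re}\chi(t)-e^{-\sigma^2t^2/2}|&\le C\sigma^2t^4,\label{eq:even}\\
|\chi(t)|&\le C\exp\Big\{-\frac{\lambda(1-\lambda)}2\Big(n-\Big|\sum_{j=1}^ne^{\ii ta_j}\Big|\Big)\Big\}.\label{eq:high}
\end{align}
\end{lemma}

\begin{proof}
Put $p=\lambda(1-\lambda)$, $b_j=a_j-\bar a$ and $v^2=p\sum_jb_j^2=(1-1/n)\sigma^2$. Then $\sigma^2/2\le v^2\le np$. Let $L$ be a Bernoulli variable with mean $\lambda$, and $f(y)=\E e^{\ii y(L-\lambda)}$. Conditioning $n$ independent copies of $L$ to have sum $n_1$ gives
\[
\chi(t)=\frac{I(t)}{I(0)},\qquad I(t)=\int_{-\pi}^\pi\prod_{j=1}^nf(y_j)\,ds,\qquad y_j=tb_j+s .
\]
For complex $y=u+\ii w$, a direct calculation gives
\begin{equation}\label{eq:mod}
|f(y)|^2=f(\ii w)^2-2pe^{(2\lambda-1)w}(1-\cos u).
\end{equation}
Suppose that $|u|\le\pi+1$ and $|w|\le1$. Then $f(\ii w)\le1+pw^2$, so both $|f(y)|$ and $|e^{-py^2/2}|$ are at most $\exp(Cpw^2-cpu^2)$. Also, by Taylor's theorem,
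\[
f(y)=e^{-py^2/2}\big\{1-\ii p(1-2\lambda)y^3/6+O(p|y|^4)\big\}.
\]

Let $t$ be real with $|t|\le1$, or complex with $|t|\le1/\sigma$. Put $X=p\sum_j|y_j|^2=v^2|t|^2+nps^2$, and write $f_j=f(y_j)$ and $g_j=e^{-py_j^2/2}$. We have $p\sum_j(\operatorname{Im}y_j)^2\le1$. Hence any product with one factor $f_j$ or $g_j$ for each $j$, with at most two indices omitted, is $O(e^{-cX})$. Telescoping twice gives
\[
\prod_jf_j=\prod_jg_j+\sum_j(f_j-g_j)\prod_{l\ne j}g_l+O\Big(\Big(\sum_j|f_j-g_j|\Big)^2e^{-cX}\Big).
\]
Since $\max_j|y_j|^2\le2X/v^2$, we have $p\sum_j|y_j|^4+(p\sum_j|y_j|^3)^2\le C\sigma^{-2}(X^2+X^3)$. Therefore
\[
\prod_jf_j=e^{-(v^2t^2+nps^2)/2}\Big\{1-\frac{\ii p(1-2\lambda)}6\sum_jy_j^3\Big\}+O(\sigma^{-2}e^{-cX}).
\]
As $\sum_jb_j=0$, the sum $\sum_jy_j^3$ equals $t^3\sum_jb_j^3$ plus an odd function of $s$. We integrate over $s$, and replace $v^2$ by $\sigma^2$ using $1/n\le C\sigma^{-2}$. With $I_0=\int_{-\pi}^\pi e^{-nps^2/2}ds$, which is of order $(np)^{-1/2}$, we obtain
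\[
I(t)=I_0\big\{g(t)+O(\sigma^{-2}e^{-c\sigma^2|t|^2})\big\}.
\]
If $\sigma_0$ is large, then $I(0)\ge I_0/2$, and $|\chi(t)-g(t)|\le C\sigma^{-2}e^{-c\sigma^2|t|^2}$ for these $t$.

The entire function $\chi-g$ vanishes at $0$. Its even part vanishes there to order four, because $\E U_1^2=\sigma^2$. Schwarz's lemma on the disc $|t|\le1/\sigma$ gives \eqref{eq:low} and \eqref{eq:even} for $|t|\le1/\sigma$. For $1/\sigma\le|t|\le1$ both follow directly from the last estimate, and \eqref{eq:even} is trivial for $|t|\ge1$.

Now let $t$ be any real number, and $A=|n^{-1}\sum_je^{\ii ta_j}|$. By \eqref{eq:mod}, $\prod_j|f_j|\le\exp\{-np(1-A\cos(s-s_0))\}$ for some $s_0$. We have $1-A\cos s\ge(1-A)/2+(1-\cos s)/4$. Integrating over $s$ and dividing by $I(0)$ proves \eqref{eq:high}. If $|t|\le2\pi$, concavity of the sine on $[0,\pi]$ gives
\[
1-A\ge\frac{1-A^2}2=\frac1{n^2}\sum_{j,l}\sin^2\frac{t(a_j-a_l)}2\ge\frac{\sin^2(t/2)}{n^2}\sum_{j,l}(a_j-a_l)^2=\frac{2v^2}{np}\sin^2(t/2).
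\]
So \eqref{eq:mid} follows from \eqref{eq:high}.
\end{proof}

\subsection{The effect of the private group sizes}

\begin{lemma}\label{lem:rho}
The bounds \eqref{eq:rho} hold. If $f$ is differentiable and $|f(x)|+|xf'(x)|\le C$ for all $x$, then
\[
\sup_x|f(xR)-f(x)|\le C\min\{1,|R^2-1|\}.
\]
\end{lemma}

\begin{proof}
The interval used to define $d_1^*$ contains $d_1$, so $\E|d_1^*-d_1|\le\ell$. Since $n_1n_2=n^2/4-d_1^2$,
\[
|R^2-1|=\frac{|d_1^2-(d_1^*)^2|}{n_1n_2}\le\frac{2|d_1^*-d_1|}{\min\{n_1,n_2\}}.
\]
Also $\sum_j(a_j-\bar a)^2\le n\Delta^2/4$, so $\sigma^2\le\min\{n_1,n_2\}\Delta^2/4$. This proves \eqref{eq:rho}. The second claim follows from $|f(xR)-f(x)|\le C\min\{1,|\ln R|\}$.
\end{proof}

\subsection{The distribution under $H_0$}

Multiplying $\psi$ by a positive constant changes none of $T,\eta,\Pi,\gamma,\rho$. We may therefore take $\Delta=1$ when convenient. Then the scores lie in $[0,1]$ and $\eta=1/\sigma$.

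\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Delta=1$. The left side of \eqref{eq:main} is at most $1+\eta+\Pi^2$, so the claim is trivial if $\eta>1/\sigma_0$ or $\Pi>1$. Otherwise, Lemma~\ref{lem:cf} allows us to apply Lemma~\ref{lem:smooth} to $U_1$, with $\eps=\eps_U$. The variable $Z$ is symmetric with variance $2$, so Taylor's theorem gives, uniformly in $x$,
\[
\Phi_\Pi(x)=\Phi(x)-\Pi^2x\phi(x)+O(\Pi^4),\qquad \Phi_\Pi'''(x)=(x^2-1)\phi(x)+O(\Pi^2).
\]
Since $|\gamma|\Pi^2\le\eta^2+\Pi^4$, we obtain \eqref{eq:main} for $W$ in place of $T$, without the term $\rho$. Now $\Prob(T\le x)=\E\,\Prob(W\le xR\mid R)$. We use the bound for $W$ at the point $xR$, and apply Lemma~\ref{lem:rho} to each of $\Phi(x)$, $\phi(x)$, $x\phi(x)$ and $x^2\phi(x)$. This adds an error of at most $C\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Inequality \eqref{eq:kolm} follows from $|\gamma|\le\eta$, $|1-x^2|\phi(x)\le\phi(0)$ and $|x|\phi(x)\le\phi(1)$. For \eqref{eq:size}, apply \eqref{eq:main} at $\pm z$. The terms containing $\gamma$ cancel.

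For the last claim we may assume $\eta\le1/\sigma_0$. Condition on $R$, and let $u$ be the critical value. Since $\Phi_\Pi'''$ is even, Lemma~\ref{lem:smooth} shows that $\Prob(|\widetilde U_1|>u)$ is within $2\kappa(\eps_U)\phi(0)\eta+C\eta^2$ of $\Prob(|\sigma N+\Delta Z/\eps_U|>u)$. The latter is within $2\sup_x|\Phi(xR)-\Phi(x)|$ of $\alpha$. Now average over $R$, using Lemma~\ref{lem:rho}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\psi$ be the indicator of $(0,\infty)$ and $Q=\lfloor n^{2/3}\rfloor$. Take $n_1=n_2$ for assertion 1. For assertion 2, take $n_2=Q$ and $x=0$. In both cases $\Delta=1+Q/n\to1$ and
\[
\sigma^2=\frac{n_1n_2Q(n-Q)}{n^2(n-1)}\to\infty,\qquad \sigma^2=o(\min\{n_1,n_2\}).
\]
Also, $\gamma\sigma=(1-1/n)(1-2\lambda)(2Q/n-1)$. This is $0$ in the first case, and tends to $1$ in the second.

The scores lie in $\{0,1\}$, and the noise is $Z/\eps$ with $\eps=\eps_U/\Delta\to\eps_U$. Since $U_1$ takes values in a translate of $\ints$, there is $x_n$ within $1/\sigma$ of $x$ such that $\sigma x_n-U_1\in\xi(\eps)+\ints$. The equality case of Lemma~\ref{lem:smooth} gives
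\[
\Prob(W\le x_n)-\Phi(x_n)=\Big\{\frac\gamma6(1-x_n^2)+\frac{\kappa(\eps)}\sigma\Big\}\phi(x_n)+O(\sigma^{-2}).
\]
The density of $W$ is at most $\eps\sigma/2$. So replacing $W$ by $T$ changes the left side by $O(\sigma\rho)$, which is $o(1/\sigma)$ by \eqref{eq:rho}. As $\kappa$ is continuous, assertion 1 follows. Assertion 2 follows too, since \eqref{eq:kolm} supplies the matching upper bound.
\end{proof}

For each $n$, both $\Prob(T\le x_n)$ and $\eta$ are continuous in the scores. So Theorem~\ref{thm:sharp} remains true if we require each $\psi=\psi_n$ to be bounded, continuous and strictly increasing.

The Laplace density is symmetric and unimodal, so $\Prob(|u+Z|>x)\ge e^{-x}$ for all $u\in\re$ and $x\ge0$. Conditioning on $(U_1,R)$ gives
\begin{equation}\label{eq:tail}
\Prob(|T|>x)\ge\E e^{-xR/\Pi},\qquad x\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Delta=1$, and put $\Pi_0=\min\{1,1/(\eps_0\sigma_0)\}$. Note that $R\le1$ when $n_1=n_2$.

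Suppose first that $\Pi\ge\Pi_0$. By \eqref{eq:tail}, $\Prob(|T|>x)\ge e^{-2x/\Pi_0}-\Prob(R>2)$. The last probability is at most $\rho$, and it is zero if $n_1=n_2$. It remains to fix $x$ so large that $e^{-2x/\Pi_0}\ge2\Prob(|N|>x)$.

Suppose now that $\Pi<\Pi_0$, so that $\sigma\ge\sigma_0$. For $0<b\le1$, let $f(x)=e^{-b^2x^2/2}=\E\cos(bNx)$. Then
\[
\E f(W)=\E\frac{\operatorname{Re}\chi(bN/\sigma)}{1+\Pi^2b^2N^2}.
\]
By \eqref{eq:even} and $\eta\le\eps_0\Pi$,
\[
\E f(N)-\E f(W)\ge\E\frac{\Pi^2b^2N^2e^{-b^2N^2/2}}{1+\Pi^2b^2N^2}-Cb^4\eta^2\ge(cb^2-C\eps_0^2b^4)\Pi^2 .
\]
We fix $b$, depending only on $\eps_0$, so that the last coefficient is positive. By Lemma~\ref{lem:rho}, $\E f(T)\le\E f(W)+C\rho$. If $n_1=n_2$, then simply $f(T)\le f(W)$. The result follows from
\[
\E f(N)-\E f(T)=\int_0^\infty\big\{\Prob(|T|>x)-\Prob(|N|>x)\big\}|f'(x)|\,dx,\qquad\int_0^\infty|f'|=1 .\qedhere
\]
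\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Since $\eta=\eps_U\Pi$, statement 3 implies statement 1 by Theorem~\ref{thm:main}. Statement 1 clearly implies statement 2.

Assume statement 2, that is, $|T|\cond|N|$. For all $\zeta,x>0$, \eqref{eq:tail} gives
\[
\limsup\Prob(\Pi/R>\zeta)\le e^{x/\zeta}\,\Prob(|N|>x).
\]
Letting $x\to\infty$ shows that $\Pi/R\to0$ in probability. Suppose that $\Pi$ is bounded away from zero along a subsequence. Then $R\to\infty$ in probability along it. As $U_1/\sigma$ has mean zero and variance one, $T=(U_1/\sigma)/R+(\Pi/R)Z\to0$ in probability, which is a contradiction. Thus $\Pi\to0$, and so $\eta\to0$. The proof of Theorem~\ref{thm:main} then shows that $W\cond N$. By independence,
\[
\E e^{\ii t\ln|T|}=\E e^{\ii t\ln|W|}\;\E e^{-\ii t\ln R}.
\]
The first two expectations tend to $\E e^{\ii t\ln|N|}$, which is nonzero for $t$ near $0$. So the third tends to $1$ for these $t$. Hence $R\to1$ in probability, which means that $\rho\to0$.

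The final claim follows from \eqref{eq:rho} and $\psi(m)\le\Delta\le2\psi(m)$.
\end{proof}

\subsection{Results for particular transformations}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Take $\Delta=1$. As before, we may assume $\sigma\ge\sigma_0$. Let $V,V'$ be independent and uniform on $(0,m)$. The variable $\psi(V)$ has a monotone density on $[0,\psi(m)]$. So the density of $\psi(V)-\psi(V')$ is even and nonincreasing on $(0,\infty)$, and this difference is a mixture of uniform laws on intervals $[-u,u]$ with $u\le1$. For $|t|\ge1$ we have $1-\sin(tu)/(tu)\ge cu^2$. It follows that
\[
1-|\E e^{\ii t\psi(V)}|\ge\tfrac12\big(1-|\E e^{\ii t\psi(V)}|^2\big)\ge c\var\psi(V).
\]
Next, $\E|\psi(\lceil V\rceil)-\psi(V)|\le1/m$. Replacing $V$ by $\lceil V\rceil$ therefore changes the two outer expressions by at most $C|t|/m$. Hence, for $|t|\ge1$,
\[
\lambda(1-\lambda)\Big(n-\Big|\sum_{j=1}^ne^{\ii ta_j}\Big|\Big)\ge\lambda(1-\lambda)\Big(m-\Big|\sum_{j=1}^me^{\ii t\psi(j)}\Big|\Big)\ge c\sigma_+^2-C|t| .
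\]
Put $\tau=\sigma^{1/3}$. Since $\sigma_+^2\ge\sigma$, \eqref{eq:high} gives $|\chi(t)|\le Ce^{-c\sigma}$ for $1\le|t|\le2\pi\tau$.

We now repeat the proof of Lemma~\ref{lem:smooth} with $\eps=\eps_U$, using $B_{\eps/\tau}(\tau x)$ in place of $B_\eps(x)$. The multiplier $J_\eps(t)$ becomes $J_{\eps/\tau}(t/\tau)$, which is bounded by $1+\pi$ and vanishes for $|t|\ge2\pi\tau$. So the first term of \eqref{eq:split} is still $O(\sigma^{-2})$. The new function has integral $\kappa(\eps/\tau)/\tau\le\eps_0^2/\sigma$, and the density of $\nu$ is $O(1/\sigma)$. So the second term is $O(\eps_0^2\sigma^{-2})$. Thus $|\Rem(x)|\le C(1+\eps_0^2)\sigma^{-2}$, and we conclude as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
In this proof, constants may depend on $\psi,q,\eps_0,\eps_d,\delta$, and $\asymp$ denotes equality up to such constants. By \eqref{eq:rho}, $\eta^2+\rho\le C\Pi^2$. By Theorem~\ref{thm:lower},
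\begin{equation}\label{eq:floor}
\cE\ge c\min\{1,\Pi^2\}.
\end{equation}

If $q>0$, then \eqref{eq:CS} and $\psi(m/2)\ge c\psi(m)$ give $\eta^2\asymp1/n$ in every row of the table. Riemann sums give $\sigma_+^2\asymp n^{2k+1}$ for $\psi(r)=r^k$, and $\sigma_+^2\asymp n$ for $\psi(r)=\ln(1+r)$. If $q=0$, then $\sigma\asymp\sigma_+$, so $\eta^2\asymp1/n$ and $\eta^2\asymp(\ln n)^2/n$ respectively. In the first two rows, therefore, $\sigma_+^2\ge\sigma\Delta$ for large $n$. Proposition~\ref{prop:smooth} gives $\cE\le C\min\{1,\Pi^2\}$, which matches \eqref{eq:floor}. For the arctangent with $q=0$, we have $\Pi\ge c$ by Remark~\ref{rem:counter}, so $\cE\asymp1$.

It remains to treat the arctangent with $q>0$. Here $\Delta\asymp1$ and $\sigma\asymp\sqrt n$. By \eqref{eq:floor} we may assume $\Pi\le1$, so that $\eps_U^2\ge c/n$. The upper bound follows from \eqref{eq:size} and \eqref{eq:kappa}. For the lower bound, we first show that $\chi(8)$ stays away from zero.

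Let $L_j$ indicate that the observation of rank $j$ is in group 1. Since $\psi(j)=\pi/2-\tan^{-1}(1/j)$,
\[
e^{8\ii U_1}=\exp\Big\{-8\ii\sum_{j=1}^m(L_j-\tfrac12)\tan^{-1}(1/j)\Big\}.
\]
For fixed $K$, the vector $(L_1,\dots,L_K)$ converges in law to independent fair Bernoulli variables. The part of the sum with $j>K$ has mean zero and variance at most $C/K$. Hence
\[
\chi(8)\to\prod_{j\ge1}\cos\big(4\tan^{-1}(1/j)\big)=\prod_{j\ge1}\frac{j^4-6j^2+1}{(j^2+1)^2}.
\]
No factor vanishes, and the factors are $1+O(j^{-2})$. So $|\chi(8)|\ge A$ for some $A>0$ and all large $n$.

Let $\zeta=A/16$, let $S$ be normal with mean $8$ and variance $\zeta^2/\sigma^2$, and put
\[
f(x)=\E\cos(Sx)=\cos(8x)\,e^{-\zeta^2x^2/(2\sigma^2)},\qquad \omega(t)=\frac1{1+\Delta^2t^2/\eps_U^2}.
\]
The function $\chi$ is real because $n_1=n_2$, and it is $\sigma$-Lipschitz. On the event $|S-8|\le1$, whose complement has probability at most $2e^{-cn}$, we have $\omega(S)/\omega(8)\in[1/2,2]$. Therefore, for large $n$,
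\[
|\E f(\widetilde U_1)|=|\E\chi(S)\omega(S)|\ge\omega(8)(A/4-2\zeta)-2e^{-cn}\ge c\eps_U^2 .
\]
On the other hand, $\E f(\sigma N)=\E e^{-\sigma^2S^2/2}\le Ce^{-cn}$. Let $\cE_W$ be defined as $\cE$ is, with $W$ in place of $T$. Since $f$ is even and $\int_0^\infty|f'|\le C\sigma$, integration by parts gives $\cE_W\ge c\eps_U^2n^{-1/2}$.

Finally, $R=1$ whenever $Z'\le-\ln(2\delta)$, an event of probability $1-\delta$. Conditioning on $R$ and using Lemma~\ref{lem:rho} gives
\[
\cE\ge(1-2\delta)\cE_W-C\rho\ge c\eps_U^2n^{-1/2}-C\Pi^2 .
\]
Adding a large multiple of \eqref{eq:floor} yields $\cE\ge c(\Pi^2+\eps_U^2n^{-1/2})$.
\end{proof}

\section{Proofs concerning the signed rank test}\label{app:sr}

\begin{proof}[Proof of Theorem~\ref{thm:sr}]
Rescale so that $2\psi(m)=1$. We may assume $\sigma_W\ge1$ and $\Pi_W\le1$. Before noise is added, the statistic is a sum of $\psi(1),\dots,\psi(m)$ with independent fair signs. Its characteristic function is $\chi(t)=\prod_{j\le m}\cos(t\psi(j))$.

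For $|u|\le1/2$ we have $-Cu^4\le\ln\cos u+u^2/2\le0$. Hence $|\chi(t)-e^{-\sigma_W^2t^2/2}|\le C\sigma_W^2t^4e^{-\sigma_W^2t^2/2}$ for $|t|\le1$, which gives \eqref{eq:low} with $\gamma=0$. For $|t|\le2\pi$, concavity gives $|\sin(t\psi(j))|\ge2\psi(j)|\sin(t/2)|$. Hence $|\chi(t)|\le e^{-2\sigma_W^2\sin^2(t/2)}$, which is \eqref{eq:mid}. The stated inequality now follows from Lemma~\ref{lem:smooth} and the expansion of $\Phi_\Pi$ in the proof of Theorem~\ref{thm:main}.

If $Q=0$ and $\psi=1/2$ on $(0,\infty)$, the sum takes values in $n/2+\ints$. The equality case of Lemma~\ref{lem:smooth}, with $n\to\infty$, shows that $\kappa(\eps_U)$ cannot be lowered.

For bounded $\eps_U$, the inequality shows that $\Pi_W\to0$ is sufficient for the normal limit. It is necessary because, as in \eqref{eq:tail}, $\Prob(|\widetilde W_1|>\sigma_Wx)\ge e^{-x/\Pi_W}$ for every $x>0$.
\end{proof}

\section{Useful auxiliary results}

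We record the two classical facts used in the proof of Lemma~\ref{lem:major}.

\begin{theorem}[Paley--Wiener--Schwartz, {\cite[Theorem 7.3.1]{Hormander}}]\label{thm:pw}
If $M$ is entire and $|M(z)|\le Ke^{\tau|\operatorname{Im}z|}$ for some $K,\tau>0$ and all $z$, then the distributional Fourier transform of the restriction of $M$ to $\re$ is supported in $[-\tau,\tau]$.
\end{theorem}

The second fact belongs to the theory of total positivity \cite{Karlin}. We include the short argument.

\begin{lemma}\label{lem:tp}
Let $h(t)=(t/2)/\sinh(t/2)$. Then $\int_\re e^{zt}h(t)\,dt=\pi^2/\cos^2(\pi z)$ for $|\operatorname{Re}z|<1/2$. A nontrivial linear combination of three distinct translates of $h$ has at most two real zeros.
\end{lemma}

\begin{proof}
Let $w(t)=1/(2\cosh(t/2))$. The standard integrals $w*w=h$ and $\int e^{zt}w(t)\,dt=\pi/\cos(\pi z)$ give the first claim. Since $w(t-u)=e^{(t+u)/2}/(e^t+e^u)$, Cauchy's determinant formula shows that $\det[w(t_j-u_l)]>0$ whenever $t_1<t_2<t_3$ and $u_1<u_2<u_3$. The integral form of the Cauchy--Binet formula then gives
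\[
\det[h(t_j-u_l)]=\int_{v_1<v_2<v_3}\det[w(t_j-v_l)]\,\det[w(v_j-u_l)]\,dv>0 .
\]
So no nontrivial combination of the functions $h(\cdot-u_l)$ vanishes at three points.
\end{proof}

\end{document}
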